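# Exact Parameter Drift for a Class of Unconstrained Stochastic Adaptive Regulators, with Applications to Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov-based adaptive regulators confine their parameter estimates to a compact set because noise makes the estimates drift. This paper asks where the estimates go when the constraint is removed. We consider the matched nonlinear plant with nondegenerate Brownian noise studied by Lekang and Lamperski. The plant has one input, or several suitably normalized inputs, and its features are smooth, Lipschitz, and satisfy a linear independence condition. When no noise is injected into the update, we prove that the estimate equals $\sqrt t$ times an explicit deterministic matrix, plus an explicit constant, plus an error. The error is almost surely $O(t^{-1/4+\epsilon})$ and is asymptotically Gaussian at scale $t^{-1/4}$. With one input, only one known direction drifts, and subtracting known terms recovers every unknown parameter in the plant's drift. With one input and injected noise that excites this direction, the rescaled estimate converges to a Bessel process on a ray.

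## I. Introduction

Model reference adaptive control is a standard method for regulating uncertain systems [1]–[3]. Its basic update rule has a constant gain and is designed to cancel a term in the derivative of a Lyapunov function. Disturbances can drive the resulting estimates to infinity [2], [4]. This *parameter drift* is usually prevented by leakage, dead zones, or projection.

Lekang and Lamperski [5] study the rule under Brownian noise. They inject noise into the update, reflect the estimate inside a compact convex set, and derive exponential convergence to a stationary distribution. Their bound on the generator of the Lyapunov function does not involve the constraint set. Their Foster–Lyapunov inequality, however, depends on its diameter. The motivation for this paper is to determine what the constraint prevents.

Precise asymptotics are known for estimators with decreasing gains. The stochastic gradient self-tuning regulator converges to a random multiple of the true parameter [6]. Least-squares controllers have known limit distributions in linear problems [7], [8] and convergence rates in nonlinear ones [9]. For model reference control with bounded noise, [10] obtains approximate parameter convergence by redesigning the update around stored data. To our knowledge, the long-run behavior of the unmodified constant-gain rule under Brownian noise has not been determined.

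Our primary contribution is an almost sure expansion, with a central limit theorem, for the rule without injected noise. It requires smooth Lipschitz features, a linear independence condition, and an input normalization that is automatic for one input. To leading order the drift is deterministic. With one input it occupies a single direction, however many parameters there are, and the remaining coordinates converge. The growing coordinate acts as a feedback gain of order $\sqrt t$, which gives the other coordinates an effective step size of order $1/\sqrt t$. As a consequence, the drifting single-input regulator identifies the plant without a reference signal, probing, or a decreasing gain. For one input, we also find the scaling limit when the injected noise of [5] is retained.

Section II gives notation and Section III states the main result. Section IV treats single-input regulation, Section V works out an example, and Section VI concludes. The proofs are in the appendices.

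## II. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $H^\dagger$ for the pseudoinverse, and $\nu(f)=\int f\,d\nu$. The Jacobian of $f$ is $\partial f$, and $\partial f[v]$ is its derivative in direction $v$. Quadratic variation is denoted by $[\cdot]_t$. Positive constants $c,c'$ may change from line to line.

The class $\mathcal S$ consists of the smooth functions whose derivatives of every order grow at most polynomially.

We write $f_t=\tilde O(t^a)$ if, almost surely, $\sup_{t\ge1}t^{-a-\epsilon}|f_t|<\infty$ for every $\epsilon>0$. In statements that are uniform over $[0,T]$, the notation refers to $T$.

## III. Parameter Drift without Constraints

### A. Problem Setup

Let $\Lambda(x)=[x^\top,\Psi(x)^\top]^\top\in\mathbb R^L$, where $x\in\mathbb R^n$ and $\Psi$ is a known vector of features. The input is $u_t=-\Theta_t^\top\Lambda(x_t)\in\mathbb R^\ell$. With its reflection term removed, the closed loop of [5] is

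$$dx_t=\big(Ax_t+B(\bar\Theta-\Theta_t)^\top\Lambda(x_t)\big)dt+G_x\,dw^x_t,\tag{1}$$

$$d\Theta_t=\Lambda(x_t)x_t^\top PB\,dt+d\zeta_t.\tag{2}$$

Here $\bar\Theta\in\mathbb R^{L\times\ell}$ is unknown, $A$ and $B$ are known, and $A^\top P+PA=-Q$ with $P,Q\succ0$. The injected noise $\zeta_t$ is $G_\theta w_t^\theta$ reshaped into a matrix, and $w^x,w^\theta$ are independent standard Brownian motions. The classical rule has $G_\theta=0$. The initial condition is deterministic and arbitrary.

### B. Assumptions

Let $\mathcal Z=\{x:B^\top Px=0\}$. The following are assumed throughout.

- **(A1)** $G_x$ is invertible, and $\Psi$ is Lipschitz and belongs to $\mathcal S$.
- **(A2)** $B^\top PB=\beta I_\ell$ for some $\beta>0$.
- **(A3)** No nontrivial linear combination of the entries of $\Psi$ agrees on $\mathcal Z$ with a linear function.

Assumption (A1) covers sigmoids and Gaussian radial basis functions. For $\ell=1$, (A2) says only that $B\neq0$. For any $B$ of full column rank, the designer can enforce (A2) by using input coordinates in which $B$ becomes $B(B^\top PB)^{-1/2}$. Assumption (A3) is vacuous when $\Psi$ is absent. It concerns the features only, and no excitation of the trajectory is assumed.

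### C. Background on the Zero Dynamics

The matrix $\Pi=I_n-BB^\top P/\beta$ projects onto $\mathcal Z$ and satisfies $\Pi B=0$. For $z\in\mathcal Z$ we have $z^\top P\Pi Az=-\frac12z^\top Qz$. Thus the restriction $A_0$ of $\Pi A$ to $\mathcal Z$ is Hurwitz. The zero dynamics are

$$dZ_t=A_0Z_t\,dt+\Pi G_x\,dw^x_t,\qquad Z_0=\Pi x_0.\tag{3}$$

Their stationary law $\nu$ is a centered Gaussian with full support in $\mathcal Z$. It does not depend on $\bar\Theta$.

### D. Main Result

Define

$$C=\begin{bmatrix}PB\\0\end{bmatrix}\in\mathbb R^{L\times\ell},\qquad E=\beta C(C^\top C)^{-1},\qquad g=E^\top E,$$

$$S=\beta^{-1}B^\top PG_xG_x^\top PB,\qquad H=\beta\,\nu(\Lambda\Lambda^\top).$$

By (A3), $\ker H=\operatorname{range}C$. Let $\Pi_\perp$ be the orthogonal projection onto $\operatorname{range}H$.

Let $M$ be the unique positive definite solution of $MgM=S$, and set $\Gamma=Mg$. The eigenvalues of $\Gamma$ are positive. Next, set

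$$\Theta^\circ=\bar\Theta+\frac1\beta\begin{bmatrix}A^\top PB\\0\end{bmatrix},\qquad W_\infty=\tfrac12H^\dagger\nu(\partial\Lambda)(I_n+\Pi)G_xG_x^\top PB.\tag{4}$$

Finally, let $R_0=C^\top(\Theta_0-\Theta^\circ)/\beta$, and let $R_\infty$ be the unique matrix such that

$$R_\infty-R_0\text{ is symmetric},\qquad\Gamma R_\infty+R_\infty^\top\Gamma^\top=0.\tag{5}$$

This is a Lyapunov equation for $R_\infty-R_0$. When $\ell=1$, it gives $R_\infty=0$.

**Theorem 1.** *Assume (A1)–(A3) and $G_\theta=0$. Define $\Delta_t$ by*

$$\Theta_t=\sqrt t\,EM+\Theta^\circ+W_\infty+ER_\infty+\Delta_t.\tag{6}$$

*For every initial condition, the following hold.*

*(a) $\Delta_t=\tilde O(t^{-1/4})$ and $x_t-Z_t=\tilde O(t^{-1/4})$.*

*(b) $t^{1/4}\Delta_t$ converges in law to $EX^{(1)}+X^{(2)}$, where $X^{(1)}$ and $X^{(2)}$ are independent centered Gaussian matrices. The first solves*

$$\Gamma X^{(1)}+X^{(1)}\Gamma^\top=\Upsilon+\Upsilon^\top,$$

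*where $\Upsilon$ is centered Gaussian with $\mathbb E[\Upsilon_{ij}\Upsilon_{kl}]=M_{ik}S_{jl}$. The second has columns in $\operatorname{range}H$ and covariance (26). In particular, the exponent $1/4$ for $\Delta_t$ is sharp.*

*(c) $t^{-1}\int_0^t\Pi_\perp\Delta_s\,ds=\tilde O(t^{-1/2})$.*

### E. Discussion

The Lyapunov function of [5] bounds $|\Theta_t|$ at the scale $\sqrt t$, but says nothing about its direction. The main difficulty is that the plant with $\Theta$ frozen may be unstable, so averaging cannot be applied at the outset. We overcome this by combining a matrix energy identity with an excitation estimate that holds for all parameter values.

Several ingredients are borrowed. The splitting into an output and zero dynamics is standard in high-gain adaptive stabilization [11]. Poisson equations are a standard tool of stochastic approximation [12]. The use of a Lyapunov equation to average quadratic terms follows the analysis of noise-induced drift in [13]. Part (c) is an instance of Polyak–Ruppert averaging [14], with a step size generated by the closed loop.

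## IV. Application to Single-Input Regulation

Let $\ell=1$, and write $\theta_t,\bar\theta$ for $\Theta_t,\bar\Theta$. Set

$$\hat c=\frac{C}{|C|},\qquad\sigma=\frac{|G_x^\top PB|}{\sqrt{B^\top PB}}.$$

### A. Identification from the Drifting Estimate

In this case $S=\sigma^2$, $EM=\sigma\hat c$, and $R_\infty=0$. The vector $b=\Theta^\circ-\bar\theta+W_\infty$ depends only on $A,B,P,\Psi$ and $G_xG_x^\top$. The last matrix is observable, since it equals $[x]_t/t$. The variance of $\hat c^\top EX^{(1)}$ is $gMS/\Gamma^2=M$. Theorem 1 therefore gives the following.

**Corollary 1.** *Assume (A1)–(A3), $\ell=1$ and $G_\theta=0$. Then*

$$\theta_t-\sigma\sqrt t\,\hat c-b=\bar\theta+\tilde O(t^{-1/4}).\tag{7}$$

*The error along $\hat c$, multiplied by $t^{1/4}$, converges in law to $\mathcal N(0,\sigma|PB|/\beta)$.*

Thus even the diverging coordinate yields a strongly consistent estimate. For $\ell>1$, (6) determines $\bar\Theta$ up to $ER_\infty$. This term lies in a known subspace of dimension $\ell(\ell-1)/2$, and arises because the antisymmetric part of $C^\top\Theta_t$ is conserved.

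### B. The Effect of Injected Noise

An invertible $G_\theta$, as in [5], would by itself spread the estimate over a distance of order $\sqrt t$ in every direction. The closed loop channels this motion into one ray.

**Theorem 2.** *Assume (A1)–(A3), $\ell=1$ and $\gamma:=|G_\theta^\top\hat c|>0$. Then $\Pi_\perp\theta_t=\tilde O(t^{7/16})$. As $T\to\infty$, the process $(\theta_{Ts}/\sqrt T)_{s\ge0}$ converges in law, locally uniformly, to $(\gamma\,\mathsf r_s\hat c)_{s\ge0}$. Here $\mathsf r$ is a Bessel process started at zero, with dimension*

$$\delta=\frac{\sigma^2+\operatorname{tr}(G_\theta G_\theta^\top)}{\gamma^2}.$$

## V. A Worked Example

Take $P=I_2$, $\Psi(x)=\sin x_1+\cos x_2$, and

$$A=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad G_xG_x^\top=\begin{bmatrix}1&\varrho\\\varrho&1\end{bmatrix},\quad|\varrho|<1.$$

Under $\nu$, $x_1=0$ and $x_2\sim\mathcal N(0,1/2)$. Hence $H=\operatorname{diag}\big(0,\frac12,\frac12(1+e^{-1})\big)$. For $G_\theta=0$ and every $\bar\theta$,

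$$\theta_t-\bar\theta=\Big(\sqrt t-1,\ \ 1+2\varrho,\ \ \frac1{1+e^{-1}}\Big)^\top+\tilde O(t^{-1/4}).$$

For $G_\theta=\gamma I_3$, the Bessel dimension is $3+\gamma^{-2}$.

## VI. Conclusion

### A. Discussion on Practical Applications

The identification in Corollary 1 is paid for in control effort. Under Theorem 1, and in the notation of the appendices, $u_t=-\sqrt{t/\beta}\,\Gamma y_t+\tilde O(1)$ and $\int_0^ty_sy_s^\top ds=\sqrt t\,M+\tilde O(1)$. Integration by parts gives

$$\int_0^t|u_s|^2ds=\frac{\operatorname{tr}(\Gamma M\Gamma^\top)}{3\beta}\,t^{3/2}+\tilde O(t^{5/4}).$$

So the unconstrained regulator has a convergent state distribution but unbounded average input power. The results also describe a constrained regulator until it first meets the boundary, since the two processes agree up to that time.

### B. Closing Remarks

Under (A1)–(A3), we determined the parameter drift of the classical adaptive regulator up to a Gaussian fluctuation. Several inputs without the normalization (A2), nonsmooth features, and features that violate (A3) are not covered and remain open.

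## Appendix I. Estimates for Arbitrary $G_\theta$

### Martingale Increments

Let $\mathsf m$ be a continuous local martingale and $0<\epsilon<1/2$. Almost surely there is a finite random $c_\epsilon$ such that

$$|\mathsf m_t-\mathsf m_s|\le c_\epsilon(1+[\mathsf m]_t)^{2\epsilon}\big([\mathsf m]_t-[\mathsf m]_s\big)^{1/2-\epsilon},\qquad0\le s\le t.\tag{8}$$

Indeed, $\mathsf m$ is a Brownian motion run at the clock $[\mathsf m]$ [15, Ch. V]. The $(1/2-\epsilon)$-Hölder seminorm of Brownian motion on $[0,2^j]$ has mean $c2^{j\epsilon}$. Markov's inequality and Borel–Cantelli then give (8).

### A Change of Coordinates

Set

$$y=B^\top Px/\sqrt\beta,\qquad z=\Pi x,\qquad\lambda=\sqrt\beta\,\Lambda,\qquad\phi=\Pi_\perp\lambda,$$

$$U=\Theta-\Theta^\circ,\qquad R=C^\top U/\beta,\qquad W=\Pi_\perp U.$$

Then $x=z+By/\sqrt\beta$, $\lambda(x)=Ey+\phi(x)$, and $U=ER+W$. By (A2) and (4), equations (1)–(2) give $dy=-U^\top\lambda(x)dt+d\eta$ and $dU=\lambda(x)y^\top dt+d\zeta$. In components,

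$$\begin{aligned}dy&=-\big(R^\top gy+W^\top\phi(x)\big)dt+d\eta,&dR&=yy^\top dt+C^\top d\zeta/\beta,\\dz&=(A_0z+A_1y)dt+d\xi,&dW&=\phi(x)y^\top dt+\Pi_\perp d\zeta.\end{aligned}\tag{9}$$

Here $A_1=\Pi AB/\sqrt\beta$, $\xi=\Pi G_xw^x$, and $\eta=B^\top PG_xw^x/\sqrt\beta$. Thus $d\eta\,d\eta^\top=S\,dt$ and $d\xi\,d\eta^\top=\rho\,dt$, where $\rho=\Pi G_xG_x^\top PB/\sqrt\beta$.

### The Poisson Equation

Let $\mathcal A$ and $\mathcal P_s$ be the generator and semigroup of (3). For $f\in\mathcal S$ on $\mathcal Z$, set

$$\chi_f=\int_0^\infty(\mathcal P_sf-\nu(f))\,ds.$$

The function $\mathcal P_sf(z)$ is a Gaussian average of $f$ centered at $e^{sA_0}z$. So the integrand and its derivatives decay exponentially in $s$, with polynomial weights in $z$. Hence $\chi_f\in\mathcal S$ and $\mathcal A\chi_f=\nu(f)-f$. Itô's formula gives

$$(f(z)-\nu(f))\,dt=-d\chi_f(z)+\partial\chi_f(z)[A_1y\,dt+d\xi].\tag{10}$$

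The same identity holds for $Z$, without the term in $y$.

The supremum of $|Z|$ over a unit interval has moments bounded uniformly in the interval, so $Z_t=\tilde O(1)$. It follows from (8) that, uniformly for $0\le s\le t\le T$,

$$\Big|\int_s^t(f(Z)-\nu(f))\Big|\le\tilde O(1)\sqrt{1+t-s}.\tag{11}$$

### Growth Bounds

Let $V=|y|^2+|U|^2$ and $\kappa=\operatorname{tr}S+\operatorname{tr}(G_\theta G_\theta^\top)$. The cross terms cancel, leaving

$$dV=\kappa\,dt+2y^\top d\eta+2\operatorname{tr}(U^\top d\zeta).\tag{12}$$

Since $z$ solves a linear equation driven by $y$, this rules out explosion. The martingale in (12) has quadratic variation at most $c\int V$. By (8), $V^*=\sup_{[0,T]}V$ satisfies

$$V^*\le V_0+\kappa T+c_\epsilon(1+cTV^*)^{1/2+\epsilon}.$$

Therefore $V_t=\tilde O(t)$. Taking the trace of the equation for $R$ then gives $\int_0^T|y|^2=\tilde O(\sqrt T)$.

The difference $z-Z$ solves a stable linear equation with input $y$ and zero initial value. Set $q(J)=\int_J|x-Z|^2$. For $J=[s,t]$, the Cauchy–Schwarz and Young inequalities give

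$$|z_t-Z_t|^2\le c\int_0^te^{-c'(t-u)}|y_u|^2du,\qquad q(J)\le c\Big(|z_s-Z_s|^2+\int_J|y|^2\Big).\tag{13}$$

In particular, $q([0,T])=\tilde O(\sqrt T)$. Note also that $|y|\le c|x-Z|$.

### The Excitation Estimate

Let $N=|y|^2+|W|^2$.

**Lemma 1.** *Uniformly over intervals $J\subset[0,T]$ of length $|J|\ge\sqrt T$,*

$$\int_JN\le\tilde O(1)\big(|J|+Tq(J)\big).$$

*Proof.* Fix $\alpha\in(0,1/2)$, and take $T$ large. Let $J'\subset[0,T]$ be any interval of length $\tau=T^\alpha$. Write $q=q(J')$ and $\omega=1+\sqrt{Tq}$. Since $q=\tilde O(\sqrt T)$, we have $q\le\tilde O(1)\omega$.

Choose times $s$ and $t$ in the first and last unit subintervals of $J'$ at which $|x-Z|^2\le q$.

Let $f=\phi(Z)=\lambda(Z)$. Since $\lambda$ is Lipschitz and $f^\top U=f^\top W$, the drift of $y^\top$ is $-f^\top W+O(|U||x-Z|)$. Itô's formula for $fy^\top$ gives

$$\int_s^tff^\top W=-fy^\top\Big|_s^t+\int_s^t\Big(\mathcal A\phi(Z)y^\top+\partial\phi(Z)\rho+O(|f||U||x-Z|)\Big)+\mathsf m_t-\mathsf m_s,$$

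where $d\mathsf m=f\,d\eta^\top+\partial\phi(Z)[d\xi]\,y^\top$. By (8) and $|U|=\tilde O(\sqrt T)$, the right side is at most

$$\tilde O(1)\big(\sqrt q+\sqrt{\tau q}+\tau+\sqrt{T\tau q}+\sqrt{\tau+q}\big)\le\tilde O(1)\tau\omega.$$

By (9), the oscillation of $W$ on $J'$ is at most

$$\tilde O(1)(\sqrt{\tau q}+q+\sqrt\tau)\le\tilde O(1)\sqrt\tau\,\omega.$$

It follows that $\big|(\int_s^tff^\top)W_s\big|\le\tilde O(1)\tau^{3/2}\omega$.

By (11), $\int_s^tff^\top=(t-s)H+\tilde O(1)\sqrt\tau$. For large $T$, this matrix is bounded below by $c\tau$ on $\operatorname{range}H$, which contains the columns of $W$. Hence $\sup_{J'}|W|\le\tilde O(1)\sqrt\tau\,\omega$, and

$$\int_{J'}N\le\tilde O(T^{2\alpha})\big(1+Tq(J')\big).$$

Cover $J$ by such subintervals with multiplicity at most two, and sum. Since $\alpha$ is arbitrary, the lemma follows. ∎

## Appendix II. Proof of Theorem 1

Here $\zeta=0$. We first show that $R_t$ is close to $\sqrt t\,M$, which makes $y$ a fast stable variable. We then average out $y$ and $z$ to obtain a linear equation for $W$.

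### The Energy Identity

Applying Itô's formula to $yy^\top+U^\top U$ gives

$$y_ty_t^\top+R_t^\top gR_t+W_t^\top W_t=tS+\Upsilon_t+\Upsilon_t^\top+\text{const},\qquad\Upsilon_t=\int_0^ty\,d\eta^\top.\tag{14}$$

By (8), $\Upsilon_t=\tilde O(t^{1/4})$. Since $R_t-R_0\succeq0$,

$$\frac d{dt}\operatorname{tr}(gR^\top gR)=2(gy)^\top R(gy)\ge-c|y|^2.$$

Let $N^g=\operatorname{tr}\big(g(yy^\top+W^\top W)\big)$, which is comparable to $N$. Multiplying (14) by $g$ and taking traces shows that, uniformly for $s\le t$,

$$N^g_t\le N^g_s+\operatorname{tr}(gS)(t-s)+\tilde O(\sqrt t).\tag{15}$$

### Locating the Drift

Suppose that $N_t=\tilde O(t^a)$ for some $a\in[1/2,1]$. We know this for $a=1$, and will deduce it for $a'=a/2+1/4$.

Set $F_1=g^{1/2}(R_t-R_0)g^{1/2}\succeq0$ and $F_2=\sqrt t\,g^{1/2}Mg^{1/2}$. By (14), $F_1^2-F_2^2=\tilde O(t^a)$. Take the inner product of

$$F_1^2-F_2^2=F_1(F_1-F_2)+(F_1-F_2)F_2$$

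with $F_1-F_2$. This gives $\lambda_{\min}(F_2)|F_1-F_2|\le|F_1^2-F_2^2|$, and hence

$$\tilde R_t:=R_t-\sqrt t\,M=\tilde O(t^{a-1/2}).\tag{16}$$

Thus, uniformly for $s\le t$,

$$\int_s^t|y|^2\le\operatorname{tr}(M)\frac{t-s}{\sqrt t}+\tilde O(t^{a-1/2}).$$

Let $J=[t-t^{a'},t]$. Since $a'\le a$, (13) gives $|z_t-Z_t|^2=\tilde O(t^{a-1/2})$ and $q(J)=\tilde O(t^{a-1/2})$. By Lemma 1, there is an $s\in J$ with

$$N_s\le\tilde O(1)\big(1+t^{a+1/2-a'}\big)=\tilde O(t^{a'}).$$

Now (15) yields $N_t=\tilde O(t^{a'})$.

The iterates of $a\mapsto a'$ converge to $1/2$, so $N_t=\tilde O(\sqrt t)$. Using the preceding bounds with $a=1/2$, we obtain

$$W=\tilde O(t^{1/4}),\qquad\tilde R=\tilde O(1),\qquad z=\tilde O(1).$$

### Bounding the Fast Variable

Write

$$dy=-\sqrt t\,\Gamma y\,dt-r\,dt+d\eta,\qquad r=\tilde R^\top gy+W^\top\phi(x).\tag{17}$$

Then $|r|\le\tilde O(t^{1/4})(1+|y|)$.

Let $Y$ solve (17) with $r$ replaced by zero and $Y_0=0$. Set $K_{t,s}=\exp\big(-\frac23(t^{3/2}-s^{3/2})\Gamma\big)$. Integration by parts gives

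$$Y_t=K_{t,0}\eta_t+\int_0^t\sqrt s\,\Gamma K_{t,s}(\eta_t-\eta_s)\,ds.$$

Since $|K_{t,s}|\le ce^{-c'\sqrt t(t-s)}$, (8) gives $Y_t=\tilde O(t^{-1/4})$.

Let $\psi=(y-Y)^\top g(y-Y)$. Because $g\Gamma=gMg\succ0$, for large $t$ we have

$$\dot\psi\le-c\sqrt t\,\psi+\tilde O(t^{1/4})(\sqrt\psi+\psi)\le-c'\sqrt t\,\psi+\tilde O(1).$$

Therefore $\psi=\tilde O(t^{-1/2})$ and $y=\tilde O(t^{-1/4})$. Together with (13), this proves $x-Z=\tilde O(t^{-1/4})$.

### Rules for Remainders

For a continuous semimartingale $\Xi$, write $d\Xi\prec t^a$ if

$$\sup_{0\le u\le\sqrt t}|\Xi_{t+u}-\Xi_t|=\tilde O(t^a).$$

We denote any such differential by $\mathcal E(t^a)$. Three rules will be used.

1. If $f$ is a continuous semimartingale with $f=\tilde O(t^a)$, then $df\prec t^a$. If $f$ is any continuous adapted process with this bound, then $f\,dt\prec t^{a+1/2}$ and, by (8), $f\,dw^x\prec t^{a+1/4}$.
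2. If $d\Xi\prec t^a$, then $t^{a_1}d\Xi\prec t^{a+a_1}$, by integration by parts.
3. Let $\mathcal H$ be a linear map with positive eigenvalues, and let $\Phi_{t,s}=e^{-2(\sqrt t-\sqrt s)\mathcal H}$. If $d\Xi\prec t^a$, then $\int_1^t\Phi_{t,s}\,d\Xi_s=\tilde O(t^a)$. Hence every solution of $dX=-t^{-1/2}\mathcal HX\,dt+d\Xi$ is $\tilde O(t^a)$.

For the third rule, split the integral at the times $j^2$. By integration by parts, the $j$th piece is at most $e^{-c(\sqrt t-j)}\tilde O(j^{2a})$. Summing over $j\le\sqrt t$ proves the claim.

From now on, $\mathcal HX=HX\Gamma^{-\top}$, acting on matrices with columns in $\operatorname{range}H$. Its eigenvalues are positive.

### A First Averaging Step

Let $p$ be a homogeneous polynomial in $y$ of degree $j\ge1$, and set $\mathcal Dp=\nabla p^\top\Gamma y$. The map $\mathcal D$ is invertible on these polynomials, since its eigenvalues are sums of $j$ eigenvalues of $\Gamma$.

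Functions in $\mathcal S$ are evaluated at $z$ unless another argument is shown. For scalar $f\in\mathcal S$ and an adapted, continuously differentiable scalar process $v$, Itô's formula and (17) give

$$\begin{aligned}\sqrt t\,vf\,\mathcal Dp\,dt={}&v\Big(\tfrac12f\operatorname{tr}(S\nabla^2p)+(\partial f\,\rho-fr^\top)\nabla p\Big)dt\\&+vf\,\nabla p^\top d\eta+p\,d(vf)-d(vfp).\end{aligned}\tag{18}$$

In particular,

$$\sqrt t\,\phi y^\top\Gamma^\top dt=(\partial\phi\,\rho-\phi r^\top)dt+\phi\,d\eta^\top+(d\phi)y^\top-d(\phi y^\top).\tag{19}$$

Let $\chi_1=\chi_{\phi\phi^\top}$, defined entrywise. If $X$ differs from $W$ by a constant, then (10) gives

$$(\phi\phi^\top-H)X\,dt=-d(\chi_1X)+\chi_1\,dW+\partial\chi_1[A_1y]X\,dt+\partial\chi_1[d\xi]X.\tag{20}$$

The bounds obtained so far imply that $r=W^\top\phi+\tilde O(1)$ and $\dot W=\phi y^\top+\tilde O(t^{-1/2})$. Thus (19) yields

$$\sqrt t\,dW\,\Gamma^\top=-\phi\phi^\top W\,dt+\mathcal E(t^{1/2}).$$

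With $X=W$, every term on the right of (20) is $\mathcal E(t^{1/2})$. Hence

$$dW=-t^{-1/2}\mathcal HW\,dt+\mathcal E(1).$$

Rule 3 gives $W=\tilde O(1)$.

### A Second Averaging Step

Taylor's formula in $y$ gives

$$\phi(x)=\phi+\phi_1y+\phi_2[y,y]+\tilde O(t^{-3/4}),$$

where $\phi_1=\partial\phi\,B/\sqrt\beta$ and $\phi_2$ belong to $\mathcal S$. Consequently,

$$r=W^\top\phi+(W^\top\phi_1+\tilde R^\top g)y+\tilde O(t^{-1/2}).\tag{21}$$

Let $v$ be $1$ or an entry of $W$ or $\tilde R$. Then $v=\tilde O(1)$ and $\dot v=\tilde O(t^{-1/4})$. So the last two terms of (18) sum to $vp\,\mathcal Af\,dt+\mathcal E(1)$. We claim that, for every $f\in\mathcal S$,

$$\begin{aligned}vfy\,dt&=\mathcal E(1),\\\sqrt t\,fyy^\top dt&=\tfrac12fM\,dt+\mathcal E(1),\\\sqrt t\,fp(y)\,dt&=\mathcal E(1)\quad\text{for homogeneous cubic }p.\end{aligned}\tag{22}$$

For degree one, the right side of (18) is $\mathcal E(t^{1/2})$. Dividing by $\sqrt t$ and inverting $\mathcal D$ proves the first line.

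For degree two, take $v=1$. By (21), the term containing $\nabla p\,dt$ is a sum of terms covered by the first line and a term $\tilde O(t^{-1/2})dt$. The martingale term and $p\,\mathcal Af\,dt$ are also $\mathcal E(1)$. Taking $p=y_iy_k$ therefore gives

$$\sqrt t\,f(\Gamma yy^\top+yy^\top\Gamma^\top)dt=fS\,dt+\mathcal E(1).$$

The second line follows from $\Gamma M=M\Gamma^\top=S$.

For degree three, again take $v=1$. The polynomial $\operatorname{tr}(S\nabla^2p)$ is linear, so the first line applies to it. All other terms are $\mathcal E(1)$, because $\nabla p=\tilde O(t^{-1/2})$. This proves (22).

Now insert the Taylor expansion into $dW=\phi(x)y^\top dt$. By (19), (21) and (22), its first term contributes

$$\sqrt t\,\phi y^\top\Gamma^\top dt=(\partial\phi\,\rho-\phi\phi^\top W)dt+\phi\,d\eta^\top+\mathcal E(1).$$

Its second term contributes $\frac12\phi_1S\,dt+\mathcal E(1)$, and the remaining terms contribute $\mathcal E(1)$. Thus

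$$\sqrt t\,dW\,\Gamma^\top=(h-\phi\phi^\top W)dt+\phi\,d\eta^\top+\mathcal E(1),$$

where

$$h=\partial\phi\,\rho+\tfrac12\phi_1S=\tfrac12\Pi_\perp\partial\Lambda\,(I_n+\Pi)G_xG_x^\top PB.$$

By (4), $\nu(h)=HW_\infty$. Hence $F=h-\phi\phi^\top W_\infty$ has mean zero under $\nu$. Set

$$X=W-W_\infty,\qquad d\mu=\phi\,d\eta^\top+\partial\chi_F[d\xi].$$

Apply (10) to $F$ and (20) to $X$. The terms containing $A_1y$, and the term $\chi_1dW$, are $\mathcal E(1)$ by (22). We obtain

$$\sqrt t\,dX\,\Gamma^\top=-HX\,dt+d\mu-\partial\chi_1[d\xi]X+\mathcal E(1).$$

Both martingale terms are $\mathcal E(t^{1/4})$, so Rules 2 and 3 give $X=\tilde O(t^{-1/4})$. With this bound the second martingale term is $\mathcal E(1)$, and so

$$\sqrt t\,dX\,\Gamma^\top=-HX\,dt+d\mu+\mathcal E(1).\tag{23}$$

Applying Rules 2 and 3 once more gives

$$X_t=\int_1^ts^{-1/2}\Phi_{t,s}\big(d\mu_s\,\Gamma^{-\top}\big)+\tilde O(t^{-1/2}).\tag{24}$$

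### The Almost Sure Limits

Substitute $R=\sqrt t\,M+\tilde R$ into (14). The processes $y$, $W$ and $\tilde R$ are $\tilde O(1)$, and $\tilde R_t-R_\infty$ is symmetric. Using (5), we get

$$\Gamma(\tilde R_t-R_\infty)+(\tilde R_t-R_\infty)\Gamma^\top=t^{-1/2}(\Upsilon_t+\Upsilon_t^\top)+\tilde O(t^{-1/2}).\tag{25}$$

Thus $\tilde R_t-R_\infty=\tilde O(t^{-1/4})$. Since $\Delta_t=E(\tilde R_t-R_\infty)+X_t$, part (a) follows.

For (c), integrate (23) over $[1,t]$. The left side is $\tilde O(t^{1/4})$ by integration by parts. By (8), $\mu_t=\tilde O(\sqrt t)$. The remainder is $\tilde O(\sqrt t)$, as is seen by splitting at the times $j^2$. Hence $\int_1^tX_s\,ds=\tilde O(\sqrt t)$, and $X=\Pi_\perp\Delta$ gives (c).

### The Gaussian Limit

Consider a family of continuous vector local martingales started at zero. If their terminal quadratic variations converge in probability to a deterministic matrix, then their terminal values converge in law to the centered Gaussian with that covariance. This follows by representing each scalar projection as a time-changed Brownian motion.

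For each $t$, apply this fact to the pair

$$t^{-1/4}(\Upsilon_u-\Upsilon_1),\qquad t^{1/4}\int_1^us^{-1/2}\Phi_{t,s}\big(d\mu_s\,\Gamma^{-\top}\big),\qquad1\le u\le t.$$

The terminal covariations of the first process are $t^{-1/2}(R_t-R_1)_{ik}S_{jl}$, which converge to $M_{ik}S_{jl}$.

Let $\Sigma(z)\,dt$ be the quadratic variation operator of $d\mu\,\Gamma^{-\top}$. Its entries belong to $\mathcal S$. The second process has terminal quadratic variation

$$\sqrt t\int_1^t\Phi_{t,s}\,\Sigma(z_s)\,\Phi_{t,s}^*\,\frac{ds}s.$$

By (10), $(\Sigma(z)-\nu(\Sigma))dt\prec t^{1/4}$. Apply Rule 2, and then Rule 3 with the map $\Sigma\mapsto\mathcal H\Sigma+\Sigma\mathcal H^*$. They show that replacing $\Sigma(z_s)$ by $\nu(\Sigma)$ changes the expression by $\tilde O(t^{-1/4})$. The substitution $u=2(\sqrt t-\sqrt s)$ and dominated convergence then give the limit

$$\int_0^\infty e^{-u\mathcal H}\,\nu(\Sigma)\,e^{-u\mathcal H^*}du.\tag{26}$$

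The covariation between the two processes is at most

$$\int_1^te^{-c(\sqrt t-\sqrt s)}s^{-1/2}\tilde O(s^{-1/4})\,ds=\tilde O(t^{-1/4}).$$

Their Gaussian limits are therefore independent. Part (b) follows from (24) and (25). Since $M,S\succ0$, the limit $X^{(1)}$ is almost surely nonzero, which proves sharpness. ∎

## Appendix III. Proof of Theorem 2

### Collapse onto the Ray

Let $k=\hat c^\top U=\sqrt g\,R$, so that $V=k^2+N$. By (9) and (12),

$$dk=\sqrt g\,y^2dt+\hat c^\top d\zeta,\qquad dN=\big(\kappa-\gamma^2-2\sqrt g\,ky^2\big)dt+d\mathsf m,\tag{27}$$

where $d\mathsf m=2y\,d\eta+2W^\top d\zeta$ and $\kappa-\gamma^2\ge\sigma^2>0$.

Lemma 1 gives $\int_0^TN=\tilde O(T^{3/2})$. By (8), it follows that $\sup_{[0,T]}|\mathsf m|=\tilde O(T^{3/4})$. It also follows that every subinterval of $[0,T]$ of length $T^{3/4}$ contains a time at which $N=\tilde O(T^{3/4})$, uniformly over the subintervals.

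Fix $\alpha\in(0,1/4)$, and suppose that $k<0$ throughout a subinterval of length $T^{3/4+\alpha}$. On its final portion of length $T^{3/4}$, (27) forces

$$N\ge\sigma^2T^{3/4+\alpha}-\tilde O(T^{3/4}).$$

For large $T$ this is impossible. Thus each $t\le T$ has a time $s\in[0,t]$ with $t-s\le T^{3/4+\alpha}$ and $k_s\ge-|k_0|$.

Now $k_t\ge k_s+\hat c^\top(\zeta_t-\zeta_s)$, and $\alpha$ is arbitrary. By (8), the negative part of $k$ satisfies $k_t^-=\tilde O(t^{3/8})$.

Choose $s\in[T-T^{3/4},T]$ with $N_s=\tilde O(T^{3/4})$. Integrating (27) from $s$ to $T$ gives

$$N_T\le\tilde O(T^{3/4})+\tilde O(T^{3/8})\int_0^Ty^2=\tilde O(T^{7/8}).$$

Hence $W_t=\tilde O(t^{7/16})$, which proves the first assertion. Since $0\le\sqrt V-k\le\sqrt N+2k^-$, we also have

$$U_t=\sqrt{V_t}\,\hat c+\tilde O(t^{7/16}).\tag{28}$$

### The Radial Limit

By (28), the martingale in (12) has quadratic variation rate

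$$4\sigma^2y^2+4|G_\theta^\top U|^2=4\gamma^2V+\tilde O(t^{15/16}).$$

Set $V^T_s=V_{Ts}/T$. Then $V^T_s-\kappa s$ is a martingale. Its quadratic variation equals $4\gamma^2\int_0^sV^T_u\,du+o(1)$, almost surely and locally uniformly in $s$.

The quadratic variation rate is also at most $cV^T_s$, with $c$ deterministic. The Burkholder–Davis–Gundy and Gronwall inequalities therefore bound all moments of $V^T$ on compact intervals, uniformly in $T\ge1$. Kolmogorov's criterion gives tightness.

By uniform integrability, any limit $V^\infty$ is a nonnegative process started at zero for which $V^\infty_s-\kappa s$ is a martingale with quadratic variation $4\gamma^2\int_0^sV^\infty_u\,du$. So $V^\infty/\gamma^2$ solves the squared Bessel equation of dimension $\kappa/\gamma^2=\delta$, whose solution is unique in law [15, Ch. XI]. Taking square roots and using (28) completes the proof. ∎
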